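# Beam Search Parses Random Sentences of Correlated Branching Grammars in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of parsing sentences drawn from a fixed, possibly ambiguous, probabilistic context-free grammar. The grammar is assumed to be nonlinear and, apart from a non-recursive part, strongly connected. We further assume that the mutual information between the two sides of $k$ nested self-embeddings is not $O(\log k)$, or that the grammar has a counting invariant with non-zero drift. We prove that left-to-right parsing with a beam of width $O(\log^3 n)$ then retains, with high probability, all but an inverse-polynomial fraction of the probability of a random sentence of length $n$. It uses $O(n\log^7 n)$ arithmetic operations. The same grammars admit near-linear-time language models at arbitrarily small Kullback-Leibler distance, even when every finite automaton is at infinite distance.

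## 1 Introduction

Probabilistic context-free grammars (PCFGs) are often replaced by probabilistic finite automata (PFAs) when input must be processed in real time. Nederhof and Satta (2004) proposed to measure the resulting loss by the Kullback-Leibler (KL) distance, and showed how to compute its cross-entropy term for deterministic automata. Behind their work lies a more basic question. How much accuracy must be given up to process a PCFG at roughly the speed of an automaton?

Worst-case results suggest that something must be given up. General recognition takes matrix multiplication time with the method of Valiant (1975). Substantial improvements would speed up Boolean matrix multiplication (Lee, 2002) or, already for one fixed grammar, clique detection (Abboud et al., 2015).

Practice suggests otherwise. Parsers routinely discard all partial analyses outside a narrow *beam* of probable ones (Stolcke, 1995; Roark, 2001), as do programs for RNA folding (Zhang et al., 2020). The support for this is experimental. It is not obvious that a narrow beam can suffice for long sentences, since an analysis discarded now may be needed arbitrarily much later.

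In this paper we prove that it suffices for a large class of grammars, on sentences drawn from the grammar itself. The grammar must be *branching*, which essentially means strongly connected and nonlinear. It must also have one of two properties:

* It is *correlated*. This holds if the two sides of $k$ nested self-embeddings share more than logarithmically much information.
* It is *counting*. This holds, for instance, if the language has matched parentheses of unbounded depth.

For such a grammar, a beam of $O(\log^3 n)$ items per position gives the probability of a random sentence of length $n$, and the distribution over its parses, with error and failure probability $n^{-b}$. Here $b$ is any fixed number. The class includes grammars in which every substring of every input is a possible constituent, so that the unpruned chart is full. The parser is of a standard kind, and our contribution is its analysis.

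The idea is that the long-distance dependencies which defeat finite automata help a parser. Suppose a position lies deep inside a completed constituent. Then the words read so far contain two strongly dependent substrings, one on each side of the position. Such a pair almost never surrounds the start of a constituent that reaches the current word. This excludes nearly all starting positions.

The closest rigorous results that we know are the following.

* Bernardy and Claessen (2015) obtain linear time under the assumption that the chart is sparse.
* Inaba (2026) obtains expected time $O(n^{1.5})$ for every unambiguous grammar. His inputs are uniformly random strings, which need not be in the language, so his result and ours are incomparable.
* Ganesh and Sy (2020) align a random string with a slightly mutated copy in near-linear time. This is an analogue of our problem without branching.

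We know of no earlier near-linear bound for branching grammars whose sparsity has to be derived from the rule probabilities.

Section 2 fixes notation and gives three estimates on random trees. Section 3 defines the two properties, and Section 4 shows that each of them makes depth visible in the input. The parser is analysed in Section 5 and turned into a language model in Section 6. Section 7 discusses what remains open.

## 2 Preliminaries

Let $G=(\Sigma,N,S,R,p)$ be a proper and consistent PCFG, with rules of the forms $A\to BC$ and $A\to a$. All rules have positive probability, no nonterminal is useless, and $g=|N|$. The grammar is fixed, and constants may depend on it. Logarithms are natural. Running time counts arithmetic operations and comparisons on real numbers, with numbers that depend only on the grammar precomputed.

For $w=w_1\cdots w_n$ we write $w[i,j]=w_{i+1}\cdots w_j$. A *node* of a parse tree is an occurrence of a nonterminal. A node labelled $A$ that derives $w[i,j]$ is identified with the *item* $(A,i,j)$. It *starts* at $i$, *ends* at $j$, and *covers* the positions strictly between them.

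The *core* of $G$ consists of $S$ and the nonterminals that derive a string containing $S$. We call $G$ **branching** if the other nonterminals are non-recursive and some rule $A\to BC$ has both $B$ and $C$ in the core. Binarizing any strongly connected nonlinear grammar without empty rules or unit rules gives a grammar of this kind. From now on $G$ is branching.

Let $F_A(z)$ be the generating function of the length of a string derived from $A$. We use the Drmota–Lalley–Woods theorem (Flajolet and Sedgewick, 2009, Section VII.6; for the periodic case, Banderier and Drmota, 2015) in the following form.

* The series $F_A$ with $A$ in the core have a common radius of convergence $z_*\in[1,\infty)$, and they converge at $z_*$.
* The Jacobian of their defining system has spectral radius 1 at $z_*$.
* Their non-zero coefficients are $\Theta(z_*^{-n}n^{-3/2})$, and eventually fill an arithmetic progression of indices $n$.

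For $1\le z\le z_*$, renormalization as in (Chi, 1999) gives a proper and consistent PCFG $G_z$, with
$$p_z(A\to BC)=p(A\to BC)\frac{F_B(z)F_C(z)}{F_A(z)},\qquad p_z(A\to a)=p(A\to a)\frac{z}{F_A(z)}.$$
This multiplies the probability of a tree with yield $w$ by $z^{|w|}/F_S(z)$. Hence all $G_z$ have the same distribution on trees of a given length. We have $G_1=G$, and the *critical version* $G_*=G_{z_*}$ has infinite expected sentence length.

Until the end of Section 4, all probabilities refer to $G_*$. We write $P_A$ for the distribution of trees with root $A$.

**Nodes.** Put $\Lambda(A,B)=\sum_C p_*(A\to BC)$. By consistency $\Lambda^j\to0$, so $\Lambda^*=\sum_{j\ge0}\Lambda^j$ is finite. The expected number of nodes starting at a given position is therefore $O(1)$. When a left-most derivation reaches a node labelled $A$, its subtree has distribution $P_A$, independently of the preceding steps. So for any set $\mathcal B$ of trees,
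$$P_S(\text{some node starting before } n \text{ has its subtree in }\mathcal B)=O(n)\cdot\max_A P_A(\mathcal B).\tag{1}$$

**Paths.** Let $\Gamma(A,B)$ be the expected number of children labelled $B$ of a node labelled $A$. On the core, $\Gamma$ is irreducible and similar to the Jacobian above. Hence $\Gamma\xi=\xi$ for a vector $\xi$ that vanishes outside the core and satisfies $1\le\xi\le X$ on it, for some constant $X$.

A *path* of length $m$ is a sequence of $m+1$ core nodes, each a child of the previous one, together with the $m$ subtrees that hang off it. Its *left side* and *right side* are the strings derived by these subtrees on its left and on its right.

We use the usual spine construction for branching processes (Lyons et al., 1995). A *random path* moves from $A$ to a specified child $B$ in a rule $r$ for $A$ with probability $p_*(r)\xi(B)/\xi(A)$. The other child is expanded independently by $G_*$. The labels on the path form a finite irreducible Markov chain.

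The factors $\xi$ telescope. So for any set $\mathcal B$ of paths of length $m$,
$$P_A(\text{some path from the root is in }\mathcal B)\le X\cdot\Pr(\text{the random path of length } m\text{ from }A\text{ is in }\mathcal B).\tag{2}$$

**Lemma 1.** *For $d,\lambda\ge1$, a tree drawn from $P_A$ has $O(d^2\lambda)$ nodes of depth less than $d$, except with probability $2e^{-\lambda}$.*

*Proof.* Subtrees outside the core have bounded size, so it suffices to bound the number $Y_d$ of core nodes of depth less than $d$. Put $s=(7dX)^{-2}$ and $y_j(A)=E_Ae^{sY_j}-1$. We show by induction that $y_j\le7js\xi$ for $j\le d$.

This is clear for $j=0$ and outside the core. The hypothesis gives $y_j\le 7js\xi\le\sqrt s$. For $A$ in the core,
$$\begin{aligned}1+y_{j+1}(A)&=e^s\Big(1+(\Gamma y_j)(A)+\sum_{B,C}p_*(A\to BC)\,y_j(B)y_j(C)\Big)\\&\le(1+2s)\big(1+7js\xi(A)+s\big)\le1+7js\xi(A)+7s.\end{aligned}$$
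This completes the induction. Thus $E_Ae^{sY_d}\le2$, and Markov's inequality applies. ∎

## 3 Information in self-embedding

Run a random path from $S$ until its $k$-th return to $S$. Its two sides $U_k$ and $V_k$ satisfy $S\Rightarrow^*U_k\,S\,V_k$. Let $Q_k$ be their joint distribution, with marginals $Q_k^L$ and $Q_k^R$. The pair consists of $k$ independent copies of $(U_1,V_1)$, nested inside each other.

The length of a yield exceeds $n$ with probability $O(n^{-1/2})$, and return times have exponential tails. By subadditivity of the fourth root, $E|U_k|^{1/4}$ and $E|V_k|^{1/4}$ are therefore $O(k)$.

For a string $x$, put $\ell(x)=\log\big((|x|+1)(|x|+2)\big)$. This is the cost of encoding $|x|$, in the sense that the values $e^{-\ell}$ sum to 1 over all lengths. We call $G$ **correlated** if for some $k$ the mutual information of the two sides satisfies
$$I(U_k;V_k)>E\,\ell(U_k)+E\,\ell(V_k).\tag{3}$$
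The right-hand side is $O(\log k)$ by Jensen's inequality. So $G$ is correlated whenever $I(U_k;V_k)$ is not $O(\log k)$.

The property tolerates noise. Suppose each word is independently replaced by a uniformly random word with small probability. Lengths do not change, and mutual information is lower semicontinuous, so (3) is preserved.

As an example, take four letters with a pairing $x\mapsto\bar x$, and binarize the following simple grammar of RNA structure:
$$S\to SS\ \ (\theta),\qquad S\to xS\bar x\ \ \big(\tfrac{1-2\theta}{4}\big),\qquad S\to x\ \ \big(\tfrac{\theta}{4}\big).$$
It is its own critical version, and it generates every non-empty string, with exponentially many parses. Ten self-embeddings consist of ten letter pairs with probability $(1-2\theta)^{10}$. Conditioning on whether this happens gives
$$I(U_{10};V_{10})\ge(1-2\theta)^{10}\cdot10\log4-\log2,$$
which exceeds 13 for small $\theta$.

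To bound the other side of (3), note that the tree obtained by omitting the pair rules has a distribution independent of $\theta$. Each of its nodes accounts for at most $1/\theta$ letters on average. So $E\log(1+|w|)=O(\log\frac1\theta)$, and the right-hand side of (3) is at most $2\log132+O(\theta\log\frac1\theta)$. This is below 10 for small $\theta$, and the grammar is then correlated.

The next lemma turns one instance of (3) into a statement about all large depths.

**Lemma 2.** *Suppose (3) holds for $k=k_0$. There is an $a>0$ such that for all $j\ge1$ and $k=jk_0$, a pair $(U,V)$ drawn from $Q_k$ satisfies*
$$Q_k(U,V)\ge e^{aj}\,Q_k^L(U)\,Q_k^R(V),$$
*except with probability $3e^{-aj}$.*

*Proof.* Write $U=U^1\cdots U^j$ and $V=V^j\cdots V^1$, where the pairs $(U^h,V^h)$ are independent with distribution $Q=Q_{k_0}$. Put
$$\rho_h=\log\frac{Q(U^h,V^h)}{Q^L(U^h)\,Q^R(V^h)},\qquad \zeta_h=\rho_h-\ell(U^h)-\ell(V^h).$$
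By (3), $E\zeta_h>0$. Also $Ee^{-\rho_h}\le1$, while $Ee^{\ell(U^h)/8}$ and $Ee^{\ell(V^h)/8}$ are finite. Hölder's inequality gives $Ee^{-\zeta_h/24}<\infty$. Hence $Ee^{-s\zeta_h}<1$ for some $s>0$. By Chernoff's bound, for small enough $a>0$ we have $\sum_h\zeta_h\ge3aj$, except with probability $e^{-aj}$.

Next consider the tuples $(U^1,\dots,U^j)$ for which
$$\prod_hQ^L(U^h)<e^{-aj}\,Q_k^L(U)\prod_he^{-\ell(U^h)}.$$
A tuple is determined by $U$ and its $j$ lengths. Summing the right-hand side therefore shows that these tuples have total probability at most $e^{-aj}$. The same holds for $V$.

Finally, $Q_k(U,V)\ge\prod_hQ(U^h,V^h)$. Outside the three exceptional events,
$$\log\frac{Q_k(U,V)}{Q_k^L(U)Q_k^R(V)}\ge\sum_h\zeta_h-2aj\ge aj.\qquad∎$$

Our second property concerns weights $\varphi:\Sigma\to\mathbb R$, extended additively to strings. We call $G$ **counting** if some $\varphi$ is constant on $L(G)$ and has non-zero *drift* $E\varphi(U_1)$.

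For example, suppose that all sentences have properly matched parentheses, and that $S$ can be embedded inside a pair of them. Give the two parentheses weights $1$ and $-1$, and other words weight $0$. Then $\varphi(U_1)$ is never negative and is sometimes positive. So $G$ is counting, whatever its rule probabilities and however ambiguous it is.

## 4 Detection of depth

We now construct a test that reads only words. It separates the start of a constituent from the positions deep inside one. The test serves only in the analysis, and the parser never evaluates it.

**Lemma 3.** *Let $G$ be branching, and correlated or counting. For every $b>0$ there is a $K$ such that for every $n\ge2$ there is a set $\mathcal C$ of pairs of strings with the following property. With probability at least $1-n^{-b}$, a tree of $G_*$ with yield $w$ satisfies, for all $0<i<t\le\min(n,|w|)$:*

*(a) if some node starts at $i$ and ends at $t$, then $(w[0,i],w[i,t])\notin\mathcal C$;*

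*(b) if $i$ is covered by at least $K\log n$ nodes that end at or before $t$, then $(w[0,i],w[i,t])\in\mathcal C$.*

*Proof.* In both cases $c$ is a large constant, and we choose a path length $m=O(\log n)$ depending on $c$. We then take $K$ with $K\log n\ge m+g+1$.

The nodes in (b) form a chain, and at most its $g$ lowest members lie outside the core. So they include a path of length $m$ that ends in the lowest core node covering $i$. Call this the *witness path*.

*Correlated grammars.* Define
$$f(x)=\sum_{A\in N}\sum_{h=0}^{n}P_A(x\text{ occurs in the yield, starting at position }h).$$
Then $\sum_{|x|\le n}f(x)\le g(n+1)^2$. With $a$ and $k_0$ from Lemma 2, put $k=k_0\lceil3c\log n/a\rceil$. Call a pair $(U,V)$ a *link* if $|U|,|V|\le n$ and
$$Q_k(U,V)\ge n^cf(U)f(V).$$
This is a likelihood-ratio test of the kind used in channel coding. Let $\mathcal C$ consist of the pairs $(x,y)$ such that some substring of $x$ forms a link with some substring of $y$.

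For (a), fix $i$. Once a left-most derivation has produced $w[0,i]$, the label $C$ of the highest node starting at $i$ is known. Its subtree then has distribution $P_C$, independently of $w[0,i]$. In the situation of (a), $w[i,t]$ is a prefix of the yield of this subtree. So a given link $(U,V)$ causes a violation at $i$ with probability at most $f(U)f(V)\le n^{-c}Q_k(U,V)$. Summing over links and over $i$ gives at most $n^{1-c}$.

For (b), draw $(U,V)$ from $Q_k$. The event that $|U|\le n$ and $Q_k^L(U)<n^{-c}f(U)$ has probability at most $g(n+1)^2n^{-c}$, and likewise for $V$. By Lemma 2, $Q_k(U,V)\ge n^{3c}Q_k^L(U)Q_k^R(V)$, except with probability $3n^{-3c}$. So the probability that $|U|,|V|\le n$ and yet $(U,V)$ is not a link is $O(n^{2-c})$.

Choose $m=O(\log n)$ so that a random path of length $m$, from any core nonterminal, visits $S$ at least $k+1$ times except with probability $n^{-c}$. Call a path of length $m$ *bad* in either of two cases:

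* it visits $S$ fewer than $k+1$ times; or
* the part between its first and $(k+1)$-th visits has sides of length at most $n$ that do not form a link.

By the strong Markov property, a random path is bad with probability $O(n^{2-c})$. By (1) and (2), except with probability $O(n^{3-c})$, no bad path descends from a node starting before $n$. In that event each witness path supplies a link, with $U$ inside $w[0,i]$ and $V$ inside $w[i,t]$. This proves (b).

*Counting grammars.* Choose the sign of $\varphi$ so that the drift is positive. All strings derived from a given nonterminal have the same weight, since they can be exchanged inside a sentence.

Let $\Phi_h$ be the weight of the left side of a random path of length $h$. It is a sum of bounded increments along a finite irreducible Markov chain, and their stationary mean is positive. For small $s>0$, the transition matrix weighted by $e^{-s\cdot\text{increment}}$ therefore has spectral radius below 1. So for some $s,a>0$,
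$$Ee^{-s\Phi_h}=O(e^{-ah}).\tag{4}$$
Let $\mathcal C$ consist of the pairs $(x,y)$ such that $y$ has a prefix of weight at most $-c\log n$.

For (a), consider a non-empty prefix of the yield of a node. If the node is outside the core, the weight of the prefix is bounded. Otherwise, follow the path from the node to the lowest core node above the last word of the prefix. The weight of the prefix differs by $O(1)$ from that of the left side of this path. By (2) and (4), some prefix has weight at most $-c\log n$ with probability $\sum_hO(n^{-sc}e^{-ah})=O(n^{-sc})$. By (1), statement (a) fails with probability $O(n^{1-sc})$.

For (b), use (4) to choose $m=O(\log n)$ with $\Pr(\Phi_m<2c\log n)\le n^{-c}$. By (1) and (2), except with probability $O(n^{1-c})$, the left side of every witness path has weight at least $2c\log n$. The weights of the two sides of a path sum to $O(1)$. The words from $i$ to the end of the lowest node of the witness path also have weight $O(1)$. So the words from $i$ to the end of its highest node have weight at most $-2c\log n+O(1)\le-c\log n$. These words form a prefix of $w[i,t]$.

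In both cases, a large enough $c$ makes the total failure probability at most $n^{-b}$. ∎

**Lemma 4.** *Let $G$ be as in Lemma 3, and let $b>0$ and $n\ge2$. To each string $x$ with $|x|\le n$ one can assign a set $\mathcal K(x)$ of $O(\log^3n)$ items so that the following holds for every $z\in[1,z_*]$. With probability at least $1-n^{-b}$ under $G_z$, every node that ends at a position $t\le n$ belongs to $\mathcal K(w[0,t])$.*

*Proof.* A tree is at most $F_S(z_*)$ times as probable under $G_z$ as under $G_*$. Since $b$ is arbitrary, it suffices to treat $G_*$, and constant factors in the failure probability may be ignored.

Let $|x|=t$. Call a position $i<t$ *open* if $i=0$ or $(x[0,i],x[i,t])\notin\mathcal C$. By Lemma 1 and (1), there is a $Y=O(\log^3n)$ such that, except with probability $n^{-b}$, every subtree starting before $n$ has at most $Y$ nodes of depth less than $K\log n$. Let $\mathcal K(x)$ consist of the items $(A,i,t)$ in which $i$ is one of the last $Y+1$ open positions.

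Suppose that this bound and the conclusions of Lemma 3 hold, and let $(A,i,t)$ be a node. By (a), $i$ is open. Each position strictly between $i$ and $t$ separates the two children of exactly one node in the subtree of $(A,i,t)$. If the position is open, then by (b) that node has depth less than $K\log n$ in the subtree. So at most $Y$ open positions follow $i$. ∎

## 5 Pruned parsing

The parser computes prefix probabilities in the manner of Jelinek and Lafferty (1991), and prunes by forward probability as suggested by Stolcke (1995). It runs on a grammar $G_z$, and $\Lambda$ now refers to that grammar. Its parameters are a threshold $\eta$ and a width $W$.

The parser maintains an inside weight $\beta$ for each item and a forward vector $\alpha_t$ for each position. Initially $\alpha_0(A)=\Lambda^*(S,A)$. On reading $w_t$, it does the following.

1. Compute $\tilde\pi(w[0,t])=\sum_A\alpha_{t-1}(A)\,p_z(A\to w_t)$. Put the items $(A,t-1,t)$ on an agenda, with weights $p_z(A\to w_t)$.

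2. Repeatedly remove from the agenda an item $(C,j,t)$ with largest $j$. *Keep* it if fewer than $W$ items ending at $t$ have been kept and
$$\alpha_j(C)\,\beta(C,j,t)>\eta\,\tilde\pi(w[0,t]).$$
If it is kept, then for each kept item $(B,i,j)$ and each rule $A\to BC$, add $p_z(A\to BC)\,\beta(B,i,j)\,\beta(C,j,t)$ to $\beta(A,i,t)$. Put $(A,i,t)$ on the agenda if it is new.

3. Summing over kept items $(B,i,t)$ and rules $A\to BC$, compute
$$\alpha_t(A')=\sum\alpha_i(A)\,p_z(A\to BC)\,\beta(B,i,t)\,\Lambda^*(C,A').$$

With a balanced search tree as agenda, each word costs $O(W^2\log W)$ operations, on every input.

Induction on the order of processing gives the weights the following meaning.

* $\beta(e)$ is the total probability of the subtrees for item $e$ whose nodes below the root are all kept.
* $\alpha_i(A)$ is the total probability of the left-most derivations $S\Rightarrow^*w[0,i]\,A\,\gamma$, for any $\gamma$, whose completed nodes are all kept.
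* For $|x|=t$, $\tilde\pi(x)$ is the probability that the sentence begins with $x$ and all nodes ending before $t$ are kept.

In particular, $\tilde\pi(x)$ is at most the true prefix probability $\pi(x)$.

**Theorem 1.** *Let $G$ be branching, and correlated or counting. For every $b>0$ and $n\ge2$ there are $\eta=n^{-O(1)}$ and $W=O(\log^3n)$ such that the following holds for every $z\in[1,z_*]$. If a tree is drawn from $G_z$ and the parser for $G_z$ reads its yield, then with probability at least $1-n^{-b}$ all nodes that end at or before $n$ are kept. The constants depend only on $G$ and $b$.*

*Proof.* First take $W=\infty$. Order the nodes of the tree by increasing end, and then by decreasing start. Fix a string $x$ of length $t$ and an item $e=(A,i,t)$ that is not kept on $x$. The probability that the sentence begins with $x$, and that $e$ is its first node not kept, equals $\alpha_i(A)\beta(e)$. This is at most $\eta\pi(x)$. Summing over $e$, $x$ and $t\le n$, some node is lost with probability at most $gn^2\eta$.

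Now take the sets $\mathcal K(x)$ of Lemma 4, for an exponent $b'$, and let $W$ bound their sizes. Suppose the parser of unlimited width keeps more than $W$ items ending at $t$, on a prefix $x$ of length $t$. One of them, say $e=(A,i,t)$, lies outside $\mathcal K(x)$. There are two cases.

* $\tilde\pi(x)<\pi(x)/2$. The first paragraph gives $\sum_{|x|=t}(\pi(x)-\tilde\pi(x))\le gn^2\eta$. So these prefixes have total probability at most $2gn^2\eta$.

* $\tilde\pi(x)\ge\pi(x)/2$. The probability that the sentence begins with $x$ and has $e$ as a node is then at least $\alpha_i(A)\beta(e)>\eta\pi(x)/2$. This event violates the conclusion of Lemma 4. So these prefixes have total probability at most $2n^{-b'}/\eta$.

Unless one of these cases occurs for some $t\le n$, the parser of width $W$ behaves like the unlimited one. Its failure probability is therefore at most
$$gn^2\eta+2gn^3\eta+2n^{1-b'}/\eta.$$
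Choose $\eta=n^{-b-3}/(6g)$, so that the first two terms sum to at most $n^{-b}/2$. Then choose $b'$ so that the third is at most $n^{-b}/2$. ∎

Our main result concerns the original grammar and sentences of a prescribed length.

**Theorem 2.** *Let $G$ be branching, and correlated or counting, and let $b>0$. There is a deterministic algorithm that uses $O(n\log^7n)$ operations on inputs of length $n\ge2$ and has the following property. Suppose $G$ has sentences of length $n$, and draw $w$ from $G$ conditioned on $|w|=n$. With probability at least $1-n^{-b}$, the algorithm returns:*

* *the probability $p(w)$, with relative error at most $n^{-b}$; and*
* *a weighted forest of parses of $w$, whose distribution is within total variation distance $n^{-b}$ of the distribution of parses given $w$.*

*Proof.* Run the parser on $G_*$, with an exponent $b'$ in Theorem 1. Under $G_*$, length $n$ has probability $\Omega(n^{-3/2})$. Conditioned on that length, $G$ and $G_*$ agree, and some node is lost with probability $O(n^{3/2-b'})$.

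The kept items depend on $w$ alone. So this probability is the expectation of $1-\beta(S,0,n)/p_*(w)$, where $\beta(S,0,n)$ is taken to be zero if that item is not kept. By Markov's inequality, for large $b'$ this quantity is at most $n^{-b}$, except with probability $n^{-b}$.

The same quantity is the total variation distance in the second claim. The first claim follows from $p(w)=p_*(w)F_S(z_*)z_*^{-n}$. ∎

Within the same time bound, the forest allows us to sample a parse, or to approximate the posterior probabilities of constituents by the inside-outside method. We may also take $b=3$ and fall back on cubic parsing when the forest is empty. The resulting parser is correct on all inputs, and its expected time on random sentences of length $n$ is $O(n\log^7n)$.

Pruning does need some assumption beyond branching. Under $S\to SS\mid a$, all binary trees on $n$ leaves are equally likely. By the asymptotics of Catalan numbers, a given span of length between $n/3$ and $2n/3$ is a constituent with probability $O(n^{-3/2})$. Every tree has such a constituent. So any chart that contains half of the parses has $\Omega(n^{3/2})$ items, and any beam that retains them has width $\Omega(\sqrt n)$.

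## 6 Kullback-Leibler distance

We now return to the measure of Nederhof and Satta (2004). A *language model* $q$ assigns to each prefix a distribution on $\Sigma\cup\{\#\}$, where $\#$ ends the sentence. The probability $q(w)$ is the product of its predictions along $w\#$, and
$$D(G_z\,\|\,q)=\sum_wp_z(w)\log\frac{p_z(w)}{q(w)}.$$
This is the loss on a whole sentence, not the loss per word.

For every PFA $M$, deterministic or not, $D(G_*\|M)=\infty$. Indeed, $M$ gives length $n$ an exponentially small probability, whereas $G_*$ gives it probability $\Theta(n^{-3/2})$ along an arithmetic progression. The distance between the two length distributions is thus already infinite. Polylogarithmic amortized time per word is enough to remove this obstacle.

**Theorem 3.** *Let $G$ be branching, and correlated or counting. For every $z\in[1,z_*]$ and $0<\varepsilon\le\frac12$ there is a language model $q$ with $D(G_z\|q)\le\varepsilon$ whose first $t$ predictions cost $O(t\log^7(t/\varepsilon))$ operations on every input. The constant depends only on $G$.*

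*Proof.* Let $\sigma=|\Sigma|+1$, and let $c$ be a large constant. To predict the $t$-th symbol, put $j=\lceil\log_2t\rceil$, and use the parser of Theorem 1 with $n=\lceil c\,2^j/\varepsilon\rceil$ and $b=3$. Whenever $j$ increases, parse the prefix afresh. The costs are dominated by a geometric series, which gives the time bound.

Let $|x|=t-1$ and $\delta=n^{-3}$. The parser supplies $\tilde\pi(xa)$ for each $a\in\Sigma$. Put $\pi(x\#)=p_z(x)$. Let $\tilde\pi(x\#)$ be $\beta(S,0,t-1)$ if that item is kept, and zero otherwise. By Theorem 1,
$$\sum_{x,a}\big(\pi(xa)-\tilde\pi(xa)\big)\le\delta.\tag{5}$$
Define
$$q(a\mid x)=(1-\delta)\frac{\tilde\pi(xa)}{\sum_{a'}\tilde\pi(xa')}+\frac{\delta}{\sigma},$$
using the uniform distribution if the denominator vanishes.

For $\pi(xa)>0$, write $\pi(a\mid x)=\pi(xa)/\pi(x)$ and $r=\tilde\pi(xa)/\pi(xa)$. Then $q(a\mid x)$ is at least $(1-\delta)\,r\,\pi(a\mid x)$, and also at least $\delta/\sigma$. Use the first bound if $r\ge\frac12$ and the second otherwise. This gives
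$$\log\frac{\pi(a\mid x)}{q(a\mid x)}\le2\delta+2(1-r)\log\frac\sigma\delta.$$
Multiply by $\pi(xa)$ and sum. By (5), the $t$-th prediction contributes at most
$$2\delta+2\delta\log(\sigma/\delta)=O(n^{-2})=O\big(\varepsilon^2/(ct)^2\big).$$
By the chain rule for relative entropy, $D(G_z\|q)$ is the sum of these contributions over $t\ge1$. For large $c$ the sum is at most $\varepsilon$. ∎

## 7 Conclusions

For branching PCFGs that are correlated or counting, nearly finite-state speed is compatible with nearly exact inference on the grammar's own sentences. Ordinary beam pruning achieves both, even when ambiguity fills the whole chart.

The results have limits. The constants depend on the grammar, and we make no claim about sentences of practical length. The guarantee concerns the total probability of the retained parses, so it does not imply that the single most probable parse survives. The two properties are sufficient, but we have not characterized the grammars that admit a polylogarithmic beam. In particular, we do not know whether all unambiguous branching grammars do. Nor do we know whether the guarantee persists when sentences come from slightly different rule probabilities than those the parser uses.
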